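# CONES OF MATRICES AND 0–1 OPTIMIZATION IN TWO THIRDS OF THE ROUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The method of Lovász and Schrijver lifts a relaxation $K$ of a 0–1 program in $n$ variables to a cone of matrices, and projects it back. The convex hull of the 0–1 solutions is reached in $n$ rounds, and $n$ rounds may be needed. It is shown that with their stronger projection $\hat N$ of the same cone, $\lfloor (2n+1)/3\rfloor$ rounds suffice. This is best possible for every $n$, with or without semidefinite constraints.

For any prescribed linear objective, a subfamily of these cuts reaches the optimum in the same number of rounds. If $K$ is a rational polyhedral cone with a separation oracle, any fixed number of rounds of this subfamily takes polynomial time. For stable sets, tractable subfamilies yield every inequality with nonnegative integer coefficients and defect $\delta\ge0$ in $\lceil\delta/2\rceil$ rounds, and the whole polytope in $\lfloor (n+1)/4\rfloor$ rounds.

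Two questions of Lovász and Schrijver are also answered in the oracle model: for infinitely many $n$, separation over $\hat N(K)$, or over $N(K,K)$, requires $\exp(\Omega(n^{1/3}))$ calls to a separation oracle for $K$.

**Key words.** cone, lift-and-project, rank, stable set polytope, separation oracle

**AMS subject classifications.** 90C10, 90C27, 05C69

## 0. Introduction

A cutting procedure for 0–1 programs replaces a convex relaxation by a smaller one with the same 0–1 points. One would like it to reach the convex hull of these points quickly, and one would like each round to be tractable. Lovász and Schrijver [16] obtained both properties from a cone $M(K)$ of $(n+1)\times(n+1)$ matrices, which encodes the products of the constraints of $K$ with $x_i$ and $1-x_i$. Its projection $N(K)$ inherits a polynomial time separation algorithm from $K$ [16, Theorem 1.6], and $n$ rounds of $N$ give the hull [16, Theorem 1.4].

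There are two natural ways to try to lower the number $n$.

—*Adding constraints to the lifting.* Cook and Dash [5] and Goemans and Tunçel [10] showed that the semidefinite operator $N_+$ still needs $n$ rounds in the worst case. This remains so when Gomory–Chvátal cuts are added [5]. The hierarchies of Sherali–Adams and Lasserre also need $n$ levels; see Laurent [14], Cheung [4], and Au and Tunçel [1].

—*Extracting more from the same lifting.* The operator $N$ keeps a quadratic consequence of $M(K)$ only if it is linear. One may also keep a linear inequality whose product with a positive linear function is a consequence of $M(K)$. This gives the operator $\hat N$ of [16, § 1.d]. We know of no earlier general bound below $n$ for it.

We follow the second way and determine its worst case exactly: it is $\lfloor(2n+1)/3\rfloor$ rounds. The upper bound uses only cuts of a simple disjunctive form. For a given objective function $O(n^2)$ disjunctions are enough, so the improvement can be had with tractable rounds. Of course, a count of rounds is meaningful only when the lifting is fixed, since one could call $N^2$ a single round. All cuts in our upper bounds are consequences of the original cone $M(K)$. We do not claim a faster exact algorithm for 0–1 programming.

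Our disjunctions are decision lists, and their convex hulls are handled as in Balas [3]. Cornuéjols and Dubey [6] showed that skewed branching trees can be much stronger than the Sherali–Adams hierarchy. Measuring a tree by the number of nested lists in it goes back to Ehrenfeucht and Haussler [9]. The verification cuts of Dey and Pokutta [8] are related to $\hat N$ through [16, Lemma 1.8]. Pokutta and Schulz [18] proved an $\Omega(n/\log n)$ lower bound on the number of rounds for a wide class of cutting procedures.

In § 1 we show that $\hat N$ implies all decision list cuts. Section 2 contains the main theorem and the example showing that it is sharp. In § 3 we turn to stable sets, where we halve the defect bound of [16, Theorem 2.13] and go below the bound $n/3$, which is optimal for $N_+$ [2], [15]. Lovász and Schrijver asked whether their separation theorem extends to all of $\hat N(K)$, or to $N(K,K)$. In § 4 we show that it extends to neither.

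## 1. Matrix cuts and lists

### 1.a. The cones and their projections

Let $n\ge1$, and index the coordinates of $\mathbb R^{n+1}$ by $0,\dots,n$. Put
$$Q=\{x: 0\le x_i\le x_0 \text{ for } 1\le i\le n\}.$$
Throughout, $K\subseteq Q$ is a closed convex cone, $K^*=\{u:u^Tx\ge0\text{ for all }x\in K\}$, and $K^o$ is the cone spanned by the 0–1 vectors in $K$. When convenient, we identify a subcone of $Q$ with its section $x_0=1$, a subset of the unit cube. A nonzero face of $Q$ is obtained by fixing some variables to $0$ or $x_0$; the other variables are *free*.

The vectors $e_i$ and $f_i=e_0-e_i$ $(1\le i\le n)$ are called *literals*. They generate $Q^*$. The cone $M(K_1,K_2)$ consists of the matrices $Y=(y_{ij})$ such that

(i) $Y$ is symmetric;

(ii) $y_{ii}=y_{0i}$ for all $i$;

(iii) $u^TYv\ge0$ for all $u\in K_1^*$ and $v\in K_2^*$.

Write $M(K)=M(K,Q)$. For this cone, (iii) says that $Y\ell\in K$ for every literal $\ell$. Let $M_+(K)$ consist of the positive semidefinite members of $M(K)$. The projections defined in [16] are
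$$N(K)=M(K)e_0,\qquad N_+(K)=M_+(K)e_0,\qquad N(K,K)=M(K,K)e_0,$$
$$\hat N(K)=\bigcap_{v\in\operatorname{int}Q^*}M(K)v,\qquad \hat N_+(K)=\bigcap_{v\in\operatorname{int}Q^*}M_+(K)v .$$

The entries of $Y\in M(K)$ lie in $[0,y_{00}]$. For $v\in\operatorname{int}Q^*$, the number $e_0^TYv$ is at least a positive constant times $y_{00}$. Hence the cones $M(K)v$ and $M_+(K)v$ are closed. All these operators are monotone. Taking $Y=xx^T$ for a 0–1 vector $x\in K$, and taking $v=e_0$, we see that
$$K^o\subseteq\hat N_+(K)\subseteq\hat N(K)\subseteq N(K)\subseteq K .$$

### 1.b. List cuts

A *list* of length $c$ is a sequence $L=(\ell_1,\dots,\ell_c)$ of literals belonging to distinct variables. Put $\ell_{c+1}=e_0$. The *leaves* of $L$ are the faces
$$F_j=\{x\in Q:\ \ell_i^Tx=0 \text{ for } i<j,\ \ \ell_j^Tx=x_0\}\qquad(1\le j\le c+1).$$
Thus a vertex of the cube is classified by the first literal of $L$ that it satisfies. Define
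$$K[L]=(K\cap F_1)+\dots+(K\cap F_{c+1}).$$
This is a closed convex cone between $K^o$ and $K$.

**LEMMA 1.1.** *For every list $L$, we have $\hat N(K)\subseteq K[L]$.*

*Proof.* Let $x\in\hat N(K)$ and $0<\varepsilon<1$. The vector $v=\sum_{j=1}^{c+1}\varepsilon^j\ell_j$ is interior to $Q^*$, so $x=Yv$ for some $Y\in M(K)$. Put $z_j=\varepsilon^jY\ell_j$. These vectors lie in $K$ and add up to $x$, so their entries lie in $[0,x_0]$. By (i) and (ii), $\ell_j^Tz_j=e_0^Tz_j$. For $i<j$, symmetry gives
$$0\le \ell_i^Tz_j=\varepsilon^{j-i}\,\ell_j^Tz_i\le\varepsilon x_0 .$$
Let $\varepsilon\to0$ along a sequence for which all the $z_j$ converge. The limit of $z_j$ lies in $K\cap F_j$. □

The case $c=1$ is contained in [16, Lemma 1.3], and the lemma refines [16, Lemma 1.9].

For a family $\mathcal L$ of lists, let
$$N_{\mathcal L}(K)=N(K)\cap\bigcap_{L\in\mathcal L}K[L].$$
We write $N_{(c)}$ when $\mathcal L$ consists of all lists of length at most $c$. By the lemma,
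$$\hat N(K)\subseteq N_{\mathcal L}(K)\subseteq N(K).$$

If a sum of vectors of $Q$ lies in a face $F$, then so does each summand. So for $K_t=N^t_{\mathcal L}(K)$ and $L\in\mathcal L$,
$$K_{t+1}\cap F\subseteq\sum_j (K_t\cap F\cap F_j). \tag{1}$$

### 1.c. Algorithmic aspects

A polyhedron has *facet complexity* at most $\varphi$ if it is defined by rational inequalities, each of encoding length at most $\varphi$. For such polyhedra, strong separation and linear optimization are equivalent in oracle-polynomial time [12, Theorem 6.4.9]. Facet complexity is also polynomially related to the encoding length of the vertices [12, Lemma 6.2.4].

**THEOREM 1.2.** *Let $K$ be polyhedral, of facet complexity at most $\varphi$, and given by a strong separation oracle. For fixed $t$, one can separate and optimize over $N^t_{\mathcal L}(K)$ in time polynomial in $n$, $\varphi$, and $|\mathcal L|$. In particular, the time is polynomial for $N^t_{(c)}(K)$ when $c$ and $t$ are fixed.*

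*Proof.* The section of $N_{\mathcal L}(K)$ is the image, under $Y\mapsto Ye_0$, of the polytope defined by
$$Y\in M(K),\qquad y_{00}=1,\qquad z_{L,j}\in K\cap F_j,\qquad \sum_jz_{L,j}=Ye_0\quad(L\in\mathcal L).$$
This polytope has polynomial facet complexity, and we can separate over it with $O(n+n|\mathcal L|)$ oracle calls. So we can optimize over it, and hence over its image. The image again has polynomial facet complexity, so we can separate over it as well. Repeat this $t$ times. □

## 2. The number of rounds

Put $r(n)=\lfloor(2n+1)/3\rfloor$.

### 2.a. The upper bound

**THEOREM 2.1.** *Let $K\subseteq Q$ be a closed convex cone.*

(a) *$\hat N^{r(n)}(K)=K^o$.*

(b) *For every $c\ge2$, we have $N_{(c)}^t(K)=K^o$ with $t=r(n)+\lceil n/c\rceil-1$.*

(c) *For every $w\in\mathbb R^{n+1}$ there is a family $\mathcal L$ of $O(n^2)$ lists such that, if $w^Tx\ge0$ is valid for $K^o$, then it is valid for $N_{\mathcal L}^{r(n)}(K)$. The family is determined by the signs of $w_1,\dots,w_n$ and the order of their absolute values.*

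Since the family in (c) does not depend on $w_0$, it gives the exact optimum of the objective $\sum_{i\geq1} w_ix_i$. By (b), for every $\varepsilon>0$ a single tractable operator gives the whole hull in at most $(\frac23+\varepsilon)n+1$ rounds.

We first show that a variable can be fixed in half the usual number of rounds.

**LEMMA 2.2.** *Let $\mathcal L$ contain all lists of length at most two, and put $K_t=N^t_{\mathcal L}(K)$. Let $F$ be a face with $d$ free variables, and let $t=\lceil d/2\rceil$.*

(a) *If $K\cap F$ contains no nonzero 0–1 vector, then $K_t\cap F=\{0\}$.*

(b) *Let $\ell$ be a literal of a free variable. If $\ell^Tx=x_0$ holds for all 0–1 vectors in $K\cap F$, then it holds on $K_t\cap F$.*

*Proof.* We use induction on $d$, the case $d=0$ being clear. For (b), take the list $(\ell,\ell')$, where $\ell'$ belongs to another free variable; if $d=1$, take $(\ell)$. Each leaf other than the first meets $F$ in a face with $\max(d-2,0)$ free variables, and this face contains no nonzero 0–1 vector of $K$. By induction it meets $K_{t-1}$ only in $0$. Now (b) follows from (1). For (a), apply (b) to both literals of one free variable. □

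*Proof of Theorem 2.1.* Let $w^Tx\ge0$ be valid for $K^o$. Permuting variables and replacing $x_i$ by $x_0-x_i$ carries lists to lists, so we may assume that
$$w_1\ge\dots\ge w_n\ge0 .$$
Fix $c\ge2$. Let $\mathcal L$ consist of all lists of length at most two, together with the lists $(e_i,e_{i+1},\dots,e_j)$ and $(f_i,f_{i+1},\dots,f_j)$ of length at most $c$. Put $K_t=N^t_{\mathcal L}(K)$.

For a 0–1 word $\sigma$ of length at most $n$, let $F_\sigma$ be the face on which the first variables are fixed according to $\sigma$. It has $d(\sigma)=n-|\sigma|$ free variables. Let $\rho(\sigma)$ be the least $t$ such that $w^Tx\ge0$ holds on $K_t\cap F_\sigma$. Then $\rho(\sigma)=0$ if $d(\sigma)=0$, and lists of length one give $\rho(\sigma)\le d(\sigma)$. Set
$$\beta(0)=0,\qquad \beta(d)=\lceil d/c\rceil-1\quad(d\ge1),\qquad \mu(\sigma)=\rho(\sigma)-\beta(d(\sigma)).$$
We shall prove that for all $\sigma$,
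$$\mu(\sigma)\le\frac{2d(\sigma)+1}{3}. \tag{2}$$
Applied to the empty word, this gives (b). With $c=\max(n,2)$ it gives (c), and then (a) follows from Lemma 1.1.

*Claim. If $\mu(\tau)\ge2$, then $\tau$ has an extension of the form $\tau0\cdots01$, and one of the form $\tau1\cdots10$, each with $\mu\ge\mu(\tau)-1$.* (The runs of repeated digits may be empty.)

Put $k=d(\tau)-c\beta(d(\tau))$, so that $1\le k\le c$. Apply (1) to the list of the vectors $e_i$ belonging to the next $k$ variables. One of the words $\tau0^i1$ $(0\le i<k)$ or $\tau0^k$ must have $\rho\ge\rho(\tau)-1\ge1$. If it is $\tau0^i1$, we are done, since $\beta$ is nondecreasing. Otherwise $\tau0^k$ still has free variables, and its value of $\beta$ is smaller by one than that of $\tau$. So $\mu(\tau0^k)\ge\mu(\tau)$, and we repeat the argument from $\tau0^k$. The second extension is obtained in the same way from the vectors $f_i$. This proves the claim.

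Suppose now that (2) fails, and let $\sigma$ be a longest word for which it fails. Write $d=d(\sigma)$ and $r=\mu(\sigma)$. Then
$$3r\ge2d+2\quad\text{and}\quad r\le d,$$
whence $r\ge2$. Number the positions after $\sigma$ by $1,\dots,d$. If an extension of $\sigma$ ends at position $p\ge1$ and has $\mu\ge r-i$, then $r-i\le(2(d-p)+1)/3$ by the choice of $\sigma$. Also $r-i\le d-p$. Hence
$$2p\le3i-1\quad\text{and}\quad p\le d-r+i. \tag{3}$$
We construct two vertices of $F_\sigma$.

First, starting from $\sigma$, take the first kind of extension $r-1$ times. This adds ones at positions $p_1<\dots<p_{r-1}$, and $p=p_i$ satisfies (3). The resulting word has $\rho\ge1$, so $w^Tx$ is negative somewhere on its face. Complete the word with zeros to a vertex $x'$. Since $w_1,\dots,w_n\ge0$, we have $w^Tx'<0$.

Second, starting again from $\sigma$, take the second kind of extension $d-r$ times. This is possible because
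$$2r-d\ge r/2+1\ge2 .$$
It adds zeros at positions $z_1<\dots<z_{d-r}$, with $2z_i\le3i-1$ by (3). The resulting word $\tau$ is either $\sigma$ or ends at position $z_{d-r}$. It satisfies $d(\tau)\le r$, and so
$$\rho(\tau)\ge 2r-d\ge r/2+1>\lceil d(\tau)/2\rceil .$$
It follows that some nonzero 0–1 vector of $K\cap F_\tau$ has a free variable equal to $0$. For otherwise Lemma 2.2(b) would confine $K_t\cap F_\tau$ to $F_{\tau1\cdots1}$ for $t=\lceil d(\tau)/2\rceil$, and we would have $\rho(\tau)\le t$. Since $w_n$ is the smallest weight, the vertex $x''=\tau1\cdots10$ satisfies $w^Tx''\ge0$.

After $\sigma$, the vertex $x''$ has exactly $r-1$ ones, say at positions $q_1<\dots<q_{r-1}$. We show that $p_i\le q_i$ for every $i$. If $q_i$ lies beyond $\tau$, then $q_i=d-r+i\ge p_i$ by (3). If it lies within $\tau$, then it is preceded by $q_i-i$ of the added zeros and followed by another one. So
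$$2(q_i+1)\le2z_{q_i-i+1}\le3(q_i-i+1)-1,$$
which gives $q_i\ge3i>p_i$.

The weights are nonincreasing, so $w^Tx'\ge w^Tx''\ge0$. This contradicts $w^Tx'<0$. □

### 2.b. The lower bound

**THEOREM 2.3.** *For every $n\ge1$ there is a polyhedral cone $K\subseteq Q$ with $\hat N_+^{\,r(n)-1}(K)\ne K^o$. Hence the worst-case number of rounds is exactly $r(n)$, both for $\hat N$ and for $\hat N_+$.*

*Proof.* Put $k=r(n)$. Let the section of $K$ be the convex hull of the midpoints of all edges of the cube and of the vertices with at least $k$ ones. The section of $K^o$ is then $\{x\in[0,1]^n:\sum x_i\ge k\}$. Let $K_t=\hat N_+^t(K)$. This cone is invariant under permutations of the variables.

We specify matrices as follows. Given a face $F$, take a linear functional $E$ on the polynomials of degree at most two in its free variables, with $E[1]=1$ and $E[x_i^2]=E[x_i]$. Put $y_{ij}=E[x_ix_j]$, where $x_0=1$ and the fixed variables are replaced by their values. Then $Y$ satisfies (i) and (ii), and $Yv=E[(v^Tx)x]$. It suffices to check (iii) for the literals of the free variables, provided that there is at least one.

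*Step 1. The cone $K_t$ contains the center of every face with at least $2t+1$ free variables.*

For $t=0$, such a center is an average of midpoints of edges. Assume the statement for $t$, and let $F$ have $d\ge2t+3$ free variables. Use the coordinates $\xi_i=2x_i-1$ on $F$. Then $K_t$ contains the points of $F$ with two coordinates $\pm1$ and the others $0$. So it contains their convex hull
$$D=\Big\{\xi\in[-1,1]^d:\sum|\xi_i|\le2\Big\}.$$

Let $v\in\operatorname{int}Q^*$. On $F$, the function $v^Tx$ is a positive multiple of $1+g^T\xi$, where $\sum|g_i|<1$. Define
$$E[\xi_i]=-g_i,\qquad E[\xi_i^2]=1,\qquad E[\xi_i\xi_j]=0\quad(i\ne j).$$
The resulting matrix is positive semidefinite, as $\sum g_i^2<1$. For $\epsilon=\pm1$, we have $E[1+\epsilon\xi_i]=1-\epsilon g_i>0$. The vector $E[(1+\epsilon\xi_i)\xi]/(1-\epsilon g_i)$ has $i$th entry $\epsilon$, and its other entries are $-g_j/(1-\epsilon g_i)$. It lies in $D$, because $\sum_{j\ne i}|g_j|<1-|g_i|$. Thus $Y\in M_+(K_t)$. Finally,
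$$E[(1+g^T\xi)\xi]=0\quad\text{and}\quad E[1+g^T\xi]=1-\sum g_i^2>0 .$$
So $Yv$ is a positive multiple of the center of $F$. Since $v$ was arbitrary, the center lies in $K_{t+1}$.

*Step 2. Let $F$ have $d$ free variables and exactly $k-h$ variables fixed to $1$, where $1\le h\le d$. If $t<\min(h,\,d-\lfloor h/2\rfloor)$, then the section of $K_t\cap F$ contains a point whose free coordinates have sum less than $h$.*

We use induction on $t$. For $t=0$, take the midpoint of a suitable edge. If $h=d$, then $d\ge2t+1$, and Step 1 applies. So assume that $t\ge1$ and $2\le h\le d-1$.

The facets of $F$ have parameters $(d-1,h)$ and $(d-1,h-1)$, and the induction hypothesis applies to both with $t-1$. Symmetrize the points that it provides, and take convex combinations with points of $K^o$. This shows that for a sufficiently small $\eta\in(0,1)$ and $s=h-\eta$, the cone $K_{t-1}$ contains the following points of $F$, for each free variable $x_i$:

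—the point with $x_i=0$ and the other free coordinates equal to $s/(d-1)$;

—the point with $x_i=1$ and the other free coordinates equal to $(s-1)/(d-1)$.

Define
$$E[x_i]=\frac sd,\qquad E[x_ix_j]=\frac{s(s-1)}{d(d-1)}\quad(i\ne j).$$
Then $Yf_i$ and $Ye_i$ are positive multiples of the two points above. The covariance matrix $(E[x_ix_j]-E[x_i]E[x_j])$ is a positive multiple of $I-J/d$, where $J$ is the all-one matrix. Hence $Y\in M_+(K_{t-1})$. For every $v\in\operatorname{int}Q^*$, the vector $Yv$ is therefore a positive multiple of a point $z_v$ of $F$ whose free coordinates have sum $h-\eta$.

Let $x$ be the point of $F$ with all free coordinates equal to $(h-\eta/d)/d$. Write
$$x=\frac1d\,z_v+\Big(1-\frac1d\Big)u_v .$$
The free coordinates of $x$ lie between $1/d$ and $1-1/d$, so those of $u_v$ lie in $[0,1]$. Their sum is $h$, so $u_v\in K^o$. Thus $x\in M_+(K_{t-1})v$ for every $v$, that is, $x\in K_t$. This completes Step 2.

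Now apply Step 2 to the whole cube, with $d=n$ and $h=k$. Since $k+\lfloor k/2\rfloor\le n$, we may take $t=k-1$. So $\sum x_i\ge kx_0$ is not valid for $K_{k-1}$. □

The functional in Step 2 is the degree two case of Grigoriev's knapsack functional [11]. The passage from the points $z_v$ to a common point $x$ is an instance of [7, Lemma 3.1].

## 3. Stable set polyhedra

Let $G=(V,E)$ be a graph with $n$ nodes, none of them isolated. Let $\operatorname{STAB}(G)$ be its stable set polytope, and let
$$\operatorname{FRAC}(G)=\{x\in[0,1]^V:x_u+x_v\le1\text{ for }uv\in E\}.$$
The vertices of $\operatorname{FRAC}(G)$ are half-integral. We write $N^t_{(c)}(G)$ for the result of $t$ rounds applied to $\operatorname{FRAC}(G)$. By Lemma 1.1, the bounds below also hold for $\hat N$.

For $a\in\mathbb R_+^V$, let $\alpha(a)$ and $\alpha^*(a)$ be the maxima of $a^Tx$ over $\operatorname{STAB}(G)$ and $\operatorname{FRAC}(G)$. The *defect* of a valid inequality $a^Tx\le b$ is $2(\alpha^*(a)-b)$.

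Let $F$ be a face of the cube that meets $\operatorname{FRAC}(G)$. The *restriction* of the inequality to $F$ is obtained by substituting the fixed values, and substituting $0$ for all neighbors of nodes fixed to $1$. It is again valid for $\operatorname{STAB}(G)$. It agrees with the original inequality on $F\cap\operatorname{FRAC}(G)$, and its defect is the maximum of $2(a^Tx-b)$ over this set. So an inequality holds after $t$ rounds if, for some available list, its restrictions to the leaves hold after $t-1$ rounds.

### 3.a. The defect

An integral inequality of defect $\delta\geq0$ is obtained in $\delta$ rounds of $N$, and clique constraints need this many [16, § 2.c]. Lists of length two halve this bound.

**THEOREM 3.1.** *Let $a\in\mathbb Z_+^V$ and $b\in\mathbb Z$. If $a^Tx\le b$ is valid for $\operatorname{STAB}(G)$ and has defect $\delta\ge0$, then it is valid for $N_{(2)}^{\lceil\delta/2\rceil}(G)$.*

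*Proof.* We show that $t$ rounds suffice whenever $\delta\le2t$. We use induction on $t$, and then on the size of the support $U$ of $a$. We may assume that $t\ge1$ and $\delta>0$.

Suppose first that $a=a'+a''$, where $a'$ and $a''$ have disjoint nonempty supports, and that both $\alpha$ and $\alpha^*$ are additive on this decomposition. Start with the right-hand sides $b'=\alpha(a')$ and $b''=\alpha(a'')$. Both defects are nonnegative, and $b'+b''\le b$. As long as one defect exceeds $2t$, their sum exceeds $\delta$, so $b'+b''<b$. We then raise the corresponding right-hand side by one, which leaves its defect positive. Eventually both defects are at most $2t$, and we are done by induction.

Such a decomposition exists if $G[U]$ is disconnected. It also exists if $\operatorname{FRAC}(G[U])$ has an optimal vertex $x\ne\frac12\mathbf 1$, by the following argument of Nemhauser and Trotter [17]. Let $A$, $H$, and $B$ be the sets on which $x$ equals $1$, $\frac12$, and $0$. Since $\delta>0$, the set $H$ is nonempty. Let $a'$ and $a''$ be the parts of $a$ on $A\cup B$ and on $H$. There are no edges between $A$ and $H$. So $x$ remains feasible if its part on $H$ is replaced by any fractional stable set, or if its part on $A\cup B$ is averaged with one. Hence $\alpha^*(a'')=a(H)/2$ and $\alpha^*(a')=\alpha(a')=a(A)$. Additivity follows, since $A$ can be added to any stable set in $H$.

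We may therefore assume that $G[U]$ is connected, and that $\frac12\mathbf 1$ is the unique optimum over $\operatorname{FRAC}(G[U])$. The half-integral points of this polytope are the points $x=(\mathbf 1+\xi)/2$ with $\xi$ in
$$C=\{\xi\in\{-1,0,1\}^U:\ \xi_u+\xi_v\le0\text{ for all edges }uv\text{ of }G[U]\}.$$
For these, $2(a^Tx-b)=\delta+a^T\xi$, and $a^T\xi\le-1$ unless $\xi=0$. In particular, fixing any variable in $U$ lowers the defect by at least one. Call $\xi\in C$ *tight* if $a^T\xi=-1$.

*Case 1. For some $v\in U$, no tight vector has $\xi_v=1$.* Then the restriction to $x_v=1$ has defect at most $\delta-2$. If the restriction to $x_v=0$ has defect at most $0$, use the list $(e_v)$.

Otherwise we apply [16, Lemma 2.12] to this second restriction. The lemma states that if $a'\geq0$ and $\alpha(a')<\alpha^*(a')$, then some node $u$ has value $\frac12$ in every maximizer of $a'^Tx$ over $\operatorname{FRAC}(G)$. Here $u\ne v$, since $a'_v=0$. Fixing $x_u$ lowers the defect once more, so all leaves of $(e_v,e_u)$ give defect at most $\delta-2$. With either list, the induction on $t$ applies.

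*Case 2. For every $v\in U$, some tight vector has $\xi_v=1$.* For $\xi,\zeta\in C$, let $\xi\vee\zeta$ be the coordinatewise sign of $\xi+\zeta$. Let $\xi\wedge\zeta$ be the vector that equals $\xi$ where $\xi$ and $\zeta$ agree, and is $0$ elsewhere. Both arise by applying an odd nondecreasing function to the entries of $\xi+\zeta$, so both lie in $C$. Their sum is $\xi+\zeta$. Hence, if $\xi$ and $\zeta$ are tight and share a nonzero entry, then $\xi\vee\zeta$ and $\xi\wedge\zeta$ are tight.

Choose a tight $\xi$ with maximal support, and suppose that this support is not $U$. By connectivity, there is an edge $uv$ with $\xi_u\ne0$ and $\xi_v=0$; necessarily $\xi_u=-1$. Take a tight $\zeta$ with $\zeta_v=1$, so that $\zeta_u=-1$. Then $\zeta'=(\xi\vee\zeta)\wedge\zeta$ is tight. It has $\zeta'_u=-1$ and $\zeta'_v=1$, and its sign is nowhere opposite to that of $\xi$. So $\xi\vee\zeta'$ is tight and has larger support than $\xi$, a contradiction.

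Thus $(\mathbf 1+\xi)/2$ is the incidence vector of a stable set, which gives $\delta-1\le0$. The list $(e_v)$, for any $v\in U$, now yields the inequality in one round. □

### 3.b. The number of nodes

Lipták and Tunçel [15] proved that $\lfloor n/3\rfloor$ rounds of $N_+$ suffice for every graph. Au and Tunçel [2] showed that this bound is attained whenever $3$ divides $n$. With lists, fewer rounds are enough, and semidefiniteness is not needed.

**THEOREM 3.2.** $N_{(4)}^{\lfloor(n+1)/4\rfloor}(G)=\operatorname{STAB}(G)$.

*Proof.* We show by induction that a valid inequality with $a\ge0$, whose support $U$ has $m$ nodes, holds after $\lfloor(m+1)/4\rfloor$ rounds. For $m\le2$ it holds on $\operatorname{FRAC}(G)$. If $G[U]$ has maximum degree at most two, the inequality follows from the bounds, the edge constraints, and the odd hole constraints. These hold after one round of $N$ [16, Theorem 2.3].

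Otherwise, for $j=1,\dots,4$ and as long as possible, choose a node $v_j$ of degree at least $4-j$ in $G[U]-\{v_1,\dots,v_{j-1}\}$. Consider the list $(e_{v_1},e_{v_2},\dots)$. Restriction to the leaf with $x_{v_j}=1$ removes at least $j+(4-j)=4$ nodes from the support. Restriction to the last leaf either removes four nodes, or leaves a graph of maximum degree at most one. In the latter case the restriction holds on $\operatorname{FRAC}(G)$. The induction hypothesis completes the proof. □

## 4. The limits of polynomial time separation

Theorem 1.2 handles only some of the cuts of $\hat N$. In [16, §§ 1.c and 1.d] it is left open whether a separation oracle for $K$ yields a polynomial time weak separation algorithm for $N(K,K)$, or for $\hat N(K)$. (For the hierarchy generated by the first operator, see Worah [19].) We show that it does not, even if one is willing to use a stronger relaxation instead.

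In the *weak separation problem* for a cone $C$, we are given $x$ and $\varepsilon>0$. We must either assert that $x$ is within distance $\varepsilon$ of $C$, or return a vector $w$ within distance $\varepsilon$ of $C^*$ such that $|w|\ge1$ and $w^Tx\le\varepsilon$.

**THEOREM 4.1.** *Let $n=64s^3$, where $s\ge16$ is a power of $4$. Let $\Gamma$ assign to each $K$ a convex cone with*
$$K^o\subseteq\Gamma(K)\subseteq N(K,K)+\hat N(K).$$
*Suppose that a randomized algorithm, given a strong separation oracle for $K$, solves the weak separation problem for $\Gamma(K)$ with $\varepsilon=n^{-3}$ and with success probability at least $2/3$. Then in the worst case it makes at least $\exp(n^{1/3}/8)/(18n)$ oracle calls. This holds even for polyhedral cones of polynomial facet complexity whose sections contain a known ball of radius $1/n$.*

*Proof.* Put $p=1/(2s)$, $R=\sqrt s$, and $x^*=p\mathbf 1\in\mathbb R^n$. Define
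$$P_0=\Big\{x\in[0,1]^n:\ u^T(x-x^*)\le R-1\ \text{ for all }u\in\tfrac1n\mathbb Z^n\text{ with }|u|\le1\Big\}.$$
Rounding the unit vector in the direction $x-x^*$ towards zero shows that $|x-x^*|(1-n^{-1/2})\le R-1$ on $P_0$. Hence every $x\in P_0$ satisfies
$$|x-x^*|\le R\quad\text{and}\quad 24s^2\le\sum x_i\le40s^2, \tag{4}$$
where we used $pn=32s^2$ and $R\sqrt n=8s^2$.

Fix an oracle for the cone over $P_0$ that returns a violated defining inequality, homogenized, whenever there is one. We construct two random polytopes $P_1\supseteq P_0\supseteq P_2$ for which this oracle is almost always correct.

*The polytope $P_1$.* Color the $n$ coordinates independently and uniformly with $2s$ colors. Let $Z$ consist of the incidence vectors of the color classes, together with all their neighbors in the cube. Put $P_1=\operatorname{conv}(P_0\cup Z)$.

The incidence vectors of the classes have average $x^*$. Setting one coordinate to $0$, or to $1$, in all of them shows that $\operatorname{conv}Z$ contains the points $x^*\pm pe_i$. So it contains the ball of radius $p/\sqrt n$ about $x^*$.

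The answer to a fixed query can be wrong for $P_1$ only if it is an inequality $u^T(x-x^*)\le R-1$ that is violated by a point of $Z$. In that case some color class has an incidence vector $\chi$ with $u^T(\chi-x^*)>R-2$. By Hoeffding's inequality [13], this has probability at most
$$2s\exp(-2(R-2)^2)\le2se^{-s/2}.$$

*The polytope $P_2$.* Partition the coordinates uniformly at random into $64s^2$ blocks $S$ of size $s$. Let $h_1,\dots,h_n$ be the rows of an $n\times n$ Hadamard matrix whose columns have been multiplied by independent random signs. Let $P_2$ consist of the points of $P_0$ satisfying
$$\sum_{i\in S}x_i\ge p/2\quad\text{for every block }S,\qquad |h_j^T(x-x^*)|\le2s\quad\text{for every }j .$$

The answer to a fixed query can be wrong for $P_2$ only if the normalized query $x$ lies in $P_0\setminus P_2$. By (4), at most $4R^2/p^2=n/4$ coordinates of a point $x\in P_0$ are smaller than $p/2$. So a given block constraint fails with probability at most $4^{-s}$. By Hoeffding's inequality, the constraint belonging to a given $h_j$ fails with probability at most $2\exp(-4s^2/(2R^2))=2e^{-2s}$. Thus, for both $P_1$ and $P_2$, a fixed query receives a wrong answer with probability at most
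$$\theta=3ne^{-s/2}.$$

Both polytopes have polynomial facet complexity, and both contain the ball of radius $1/n$ about $x^*$. Let $K_1$ and $K_2$ be the corresponding cones. We claim that $\Gamma(K_2)=\{0\}$.

For a block $S$, consider the list $(e_i:i\in S)$. Its last leaf meets $K_2$ only in $0$. By Lemma 1.1, $\sum_{i\in S}x_i\ge x_0$ holds on $\hat N(K_2)$. Adding these inequalities gives $\sum_{i\ge1}x_i\ge64s^2x_0$, so (4) implies $\hat N(K_2)=\{0\}$.

Next, suppose that $Y\in M(K_2,K_2)$ has $y_{00}=1$. Put $g_j=\sum_ih_{ji}(e_i-pe_0)$. Both vectors $2se_0\pm g_j$ lie in $K_2^*$, so $g_j^TYg_j\le4s^2$. Average over $j$, and use the orthogonality of the columns of the Hadamard matrix. Since $Ye_0\in K_2$, we obtain from (4) that
$$4s^2\ge\sum_i(e_i-pe_0)^TY(e_i-pe_0)=\sum_i\big((1-2p)y_{0i}+p^2\big)\ge12s^2 .$$
This is impossible. Hence $N(K_2,K_2)=\{0\}$, and the claim follows.

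Now give the algorithm the point $(1,x^*)$. For $K_2$ it must return a vector. On the other hand, $\Gamma(K_1)\supseteq K_1^o$ contains the ball of radius $1/(3n)$ about $(1,x^*)$. Therefore every $w$ with $|w|\ge1$ that is within distance $\varepsilon$ of $\Gamma(K_1)^*$ has
$$w^T(1,x^*)\ge\frac{1-\varepsilon}{3n}-\varepsilon\sqrt n>\varepsilon .$$
So for $K_1$ the algorithm must not return a vector.

Let the oracles for $K_1$ and $K_2$ copy the oracle for $P_0$ whenever its answer is correct, and give any correct answer otherwise. Suppose that the algorithm makes at most $T$ calls. Its run on the oracle for $P_0$, stopped if it attempts more than $T$ calls, is independent of $P_1$ and $P_2$. Its run on $K_i$ differs from this run with probability at most $T\theta$, for $i=1,2$. Consequently $2T\theta\ge1/3$, that is,
$$T\ge\frac{e^{s/2}}{18n}=\frac{\exp(n^{1/3}/8)}{18n}. \qquad\square$$

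The theorem concerns the oracle model only. If $K$ is given by an explicit system of inequalities, then $N(K,K)$ is polynomial time separable [16, § 1.c]. We have not determined the complexity of $\hat N(K)$ for such input.

## REFERENCES

[1] Y. H. AU AND L. TUNÇEL (2018), *Elementary polytopes with high lift-and-project ranks for strong positive semidefinite operators*, Discrete Optim., 27, pp. 103–129.

[2] ——— (2025), *Stable set polytopes with rank $|V(G)|/3$ for the Lovász–Schrijver SDP operator*, arXiv:2501.07413.

[3] E. BALAS (1998), *Disjunctive programming: Properties of the convex hull of feasible points*, Discrete Appl. Math., 89, pp. 3–44.

[4] K. K. H. CHEUNG (2007), *Computation of the Lasserre ranks of some polytopes*, Math. Oper. Res., 32, pp. 88–94.

[5] W. COOK AND S. DASH (2001), *On the matrix-cut rank of polyhedra*, Math. Oper. Res., 26, pp. 19–30.

[6] G. CORNUÉJOLS AND Y. DUBEY (2023), *Branch-and-bound versus lift-and-project relaxations in combinatorial optimization*, arXiv:2311.00185.

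[7] S. DASH, O. GÜNLÜK, AND M. MOLINARO (2015), *On the relative strength of different generalizations of split cuts*, Discrete Optim., 16, pp. 36–50.

[8] S. S. DEY AND S. POKUTTA (2014), *Design and verify: A new scheme for generating cutting-planes*, Math. Programming, 145, pp. 199–222.

[9] A. EHRENFEUCHT AND D. HAUSSLER (1989), *Learning decision trees from random examples*, Inform. and Comput., 82, pp. 231–246.

[10] M. X. GOEMANS AND L. TUNÇEL (2001), *When does the positive semidefiniteness constraint help in lifting procedures?*, Math. Oper. Res., 26, pp. 796–815.

[11] D. GRIGORIEV (2001), *Complexity of Positivstellensatz proofs for the knapsack*, Comput. Complexity, 10, pp. 139–154.

[12] M. GRÖTSCHEL, L. LOVÁSZ, AND A. SCHRIJVER (1988), *Geometric Algorithms and Combinatorial Optimization*, Springer-Verlag, Berlin.

[13] W. HOEFFDING (1963), *Probability inequalities for sums of bounded random variables*, J. Amer. Statist. Assoc., 58, pp. 13–30.

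[14] M. LAURENT (2003), *A comparison of the Sherali–Adams, Lovász–Schrijver, and Lasserre relaxations for 0–1 programming*, Math. Oper. Res., 28, pp. 470–496.

[15] L. LIPTÁK AND L. TUNÇEL (2003), *The stable set problem and the lift-and-project ranks of graphs*, Math. Programming, 98, pp. 319–353.

[16] L. LOVÁSZ AND A. SCHRIJVER (1991), *Cones of matrices and set-functions and 0–1 optimization*, SIAM J. Optim., 1, pp. 166–190.

[17] G. L. NEMHAUSER AND L. E. TROTTER (1975), *Vertex packings: Structural properties and algorithms*, Math. Programming, 8, pp. 232–248.

[18] S. POKUTTA AND A. S. SCHULZ (2010), *On the rank of cutting-plane proof systems*, in Integer Programming and Combinatorial Optimization, Lecture Notes in Comput. Sci. 6080, Springer-Verlag, Berlin.

[19] P. WORAH (2012), *Rank bounds for a hierarchy of Lovász and Schrijver*, Electronic Colloquium on Computational Complexity, Report TR12-003.
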